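# Attaining the Optimal Approximation Ratio in Population MDPs using Constrained Value Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how much constrained value iteration earns in a constrained population Markov Decision Process, and whether any efficient method earns more. We show that the procedure need not converge, and that its limit need not be optimal, even under the stationarity condition introduced to ensure both. Its iterates, replayed in reverse, nevertheless secure a definite fraction of the optimal lift over inaction. We determine this fraction exactly in terms of how far policies can shift the population, and prove that securing any larger fraction is NP-hard. With discount factor $\gamma$, the approximation ratio is $1+\gamma$ when permissible policies never overrun their budgets. When the only assumption is that each of $m$ actions preserves the population, it is $\gamma+(1-\gamma)/(1-\gamma m)$ for $\gamma m<1$, and every constant ratio is NP-hard for $\gamma m\ge1$.

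## 1. INTRODUCTION

When a learned policy is applied to a large population, its actions compete for limited resources. Abe, Melville, Reddy, Pendus and Jensen [2] modeled this situation by a *constrained population MDP*, in which resource use is measured against a fixed state distribution. Their *constrained value iteration* procedure replaces the greedy step of value iteration by a linear program. The approach was later deployed for tax collections in New York State [1].

To see what is at stake, consider a firm that can mail a tenth of its customers each month. A mailing rule is permissible if it selects a tenth of the customers in the firm's data. Once in use, however, the rule moves customers between segments. The value of a rule is therefore a nonlinear function of the rule, which no single linear program captures. Theorem 3.1 of [2] asserts that, under a stationarity condition, the iteration still converges to the best permissible rule. As we will see, it need not. This raises a question that does not appear to have been asked: *what fraction of the attainable lift does the procedure secure, and can any efficient method secure more?*

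We find the exact worst-case fraction, and show that no polynomial-time method improves on it unless P = NP. The procedure is thus an optimal approximation algorithm.

Several lines of past work are relevant. Constrained value iteration is an instance of policy search by dynamic programming [5], in the infinite-horizon form of Scherrer [13]. We take from these works the reverse replay of the iterates and a telescoping identity. Scherrer's bounds are additive in the loss relative to an *unconstrained* greedy step, which can far exceed the optimal lift when budgets bind. Krishnamurthy, Li and Sekhari [10] show that such methods can fail for policy classes not closed under greedy improvement, and the classes here are of that kind. Our proof charges the dual price of the budget to the algorithm's own reward. A related balancing idea underlies the factor-2 results of Guha, Munagala and Shi [8] for special restless bandits.

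Optimization with choices coupled across states is known to be NP-hard [6, 14]. Peng [11] bounds the loss from rounding a given fractional policy under a budget on modified states. These works do not give matching approximation ratios. In Altman's formulation [3], where constraints follow the trajectory, the problem is a linear program.

Section 2 fixes notation, and Section 3 proves the guarantee. Section 4 gives the matching lower bounds. Section 5 obtains the same ratio with a stationary policy, and Section 6 lists open problems.

## 2. PRELIMINARIES: CONSTRAINED POPULATION MDPS

An instance has a finite state space $S$, actions $A=\{0,\dots,m-1\}$, transition matrices $\tau_a$, and rewards $R(s,a)$ lying in an interval of length one. The discount factor is $\gamma\in(0,1)$, and we write $H=1/(1-\gamma)$. The population $\mu$ is a distribution on $S$ with full support.

Action $a$ in state $s$ consumes resources $C(s,a)\in\mathbb R^n_{\ge0}$. Given budgets $B\in\mathbb R^n_{\ge0}$, the permissible stochastic policies are
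$$\Pi=\{\pi: E_{s\sim\mu,\,a\sim\pi(s)}[C(s,a)]\le B\}.$$
Action $0$ is *inaction*. We assume throughout that it is free and preserves the population:
$$C(s,0)=0,\qquad \mu\tau_0=\mu.$$
The experiments of [2] likewise use nonnegative costs and free inaction. An instance is *fully stationary* if $\mu\tau_a=\mu$ for every $a$. This implies both parts of the strong stationarity condition of [2].

A *plan* is a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of policies, and is *permissible* if every $\sigma_t\in\Pi$. We identify a policy with the plan that repeats it. Running $\sigma$ from $s_0\sim\mu$ gives a trajectory $(s_t,a_t)$, and $\mu_t$ denotes the law of $s_t$. The *lift* of $\sigma$ is its gain over permanent inaction,
$$L(\sigma)=\sum_{t\ge0}\gamma^t\big(E[R(s_t,a_t)]-E_\mu[R(s,0)]\big).$$
We write $L_T(\sigma)$ for the sum over $t<T$, so that $|L(\sigma)-L_T(\sigma)|\le\gamma^TH$. Unlike total reward, lift does not change when a constant is added to $R$.

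Constrained value iteration starts from $V_0=0$ and computes
$$Q_k(s,a)=R(s,a)+\gamma(\tau_aV_{k-1})(s),$$
$$\pi_k\in\arg\max_{\pi\in\Pi}E_{\mu,\pi}[Q_k(s,a)],\qquad V_k(s)=\sum_a\pi_k(s,a)Q_k(s,a).$$
This is the form of the greedy step used in the convergence argument of [2] and in its Figure 1. The $k$-th *replay* $\sigma^k$ is the permissible plan that uses $\pi_k,\pi_{k-1},\dots,\pi_1$ and then inaction. Thus $V_k$ is the value of the first $k$ steps of $\sigma^k$.

## 3. THE LIFT OF CONSTRAINED VALUE ITERATION

### 3.1 A Two-State Example

Let $\mu$ be uniform on $\{1,2\}$. Action $0$ keeps the state and pays nothing. Action $1$ swaps the states, with $R(1,1)=1$ and $R(2,1)=1-\gamma$. The constraint is $\pi(1,1)+\pi(2,1)\le1$. This instance is fully stationary.

Put $\delta_k=V_k(1)-V_k(2)$. At iteration $k+1$, the advantages of acting in the two states are $1-\gamma\delta_k$ and $1-\gamma+\gamma\delta_k$. If $\delta_k\le0$, the whole budget goes to state 1, and $\delta_{k+1}=1$. If $\delta_k=1$, it goes to state 2, and $\delta_{k+1}=\gamma-1$.

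Hence $Q_{k+1}(1,0)-Q_{k+1}(2,0)=\gamma\delta_k$ oscillates forever, contrary to Theorem 3.1 of [2]. The gap there is in Claim 1, which asserts a bound on the mean of an absolute value. Its proof bounds only the absolute value of the mean.

Ignoring the constraints during value estimation is no remedy. Keep these transitions, let the only constraint be $\pi(2,1)=0$, and set $R(1,1)=-\gamma/4$ and $R(2,1)=1/2$. The unconstrained optimal values favor acting in state 1. Optimizing them over $\Pi$ then gives the negative lift $-\gamma/8$.

### 3.2 The Approximation Guarantee

The population formulation rests on the premise that acting does not move the population much. We quantify this by two numbers.

**Definition 1.** *Let $\kappa\ge1$ and $0\le\zeta\le1$. A plan is $(\kappa,\zeta)$-stable if*
$$(1-\gamma)\sum_{t\ge0}\gamma^tE[C(s_t,a_t)]\le\kappa B\qquad\text{and}\qquad\mu_t\ge\zeta\mu\ \text{ for all }t.$$
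*An instance is $(\kappa,\zeta)$-stable if all of its permissible plans are. We write*
$$\rho=\kappa+\gamma(1-\zeta).$$

Thus $\kappa$ bounds the actual budget overrun, and $\zeta$ limits the depletion of any state. One may always take $\zeta=0$. The procedure needs to know neither number.

**THEOREM 3.1.** *For every $(\kappa,\zeta)$-stable plan $\sigma$, permissible or not, and every $N\ge1$,*
$$\frac1N\sum_{k=1}^NL(\sigma^k)\ \ge\ \frac{L(\sigma)}{\rho}-\frac{3H^2}{N}.$$
*If $V_k$ converges, then every limit point $\pi$ of the policies $\pi_k$ satisfies $L(\pi)\ge L(\sigma)/\rho$.*

In a stable instance, the best of the first $N$ replays therefore approximates the best permissible plan with ratio $\rho$, up to a vanishing additive term. In *any* instance, the theorem also gives ratio $1+\gamma$ against the optimum of Altman's formulation, which is a $(1,0)$-stable plan.

PROOF. By linear programming duality, there are prices $\lambda_k\ge0$ such that $\pi_k$ maximizes $E_{\mu,\pi}[Q_k-\lambda_k\cdot C]$ over all policies, and complementary slackness holds. Put $C_k(s)=\sum_a\pi_k(s,a)C(s,a)$ and $p_k=\lambda_k\cdot B\ge0$. Since $\mu$ has full support, for all $s$ and $a$,
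$$Q_k(s,a)-V_k(s)\le\lambda_k\cdot C(s,a)-\lambda_k\cdot C_k(s),\qquad E_\mu[\lambda_k\cdot C_k]=p_k.\tag{1}$$
Let $\ell_k=L_k(\sigma^k)$ and $\ell_0=0$. The key point is that each iteration earns at least the price of the budget.

**Claim 1.** *For all $k\ge1$, we have $p_k\le\ell_k-\gamma\ell_{k-1}$.*

*Proof of Claim 1.* Take $a=0$ in (1) and average over $\mu$. Since inaction is free and $\mu\tau_0=\mu$,
$$p_k\le E_\mu[V_k]-\gamma E_\mu[V_{k-1}]-E_\mu[R(s,0)].$$
The right side equals $\ell_k-\gamma\ell_{k-1}$, because $\ell_k=E_\mu[V_k]-E_\mu[R(s,0)]\sum_{t<k}\gamma^t$. This proves the claim.

Summing the claim in two ways gives
$$\sum_{k=1}^Np_k\le(1-\gamma)\sum_{k=1}^N\ell_k+\gamma\ell_N,\qquad\sum_{k=1}^N\gamma^{N-k}p_k\le\ell_N.\tag{2}$$

Now run $\sigma$, and let $c_t=E[C(s_t,a_t)]$. Set $\zeta_0=1$ and $\zeta_t=\zeta$ for $t\ge1$, so that $\mu_t\ge\zeta_t\mu$. Telescoping, and then using (1) with $\lambda_k\cdot C_k\ge0$, we obtain
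$$
\begin{aligned}
L_T(\sigma)-\ell_T&=\sum_{t<T}\gamma^tE\big[Q_{T-t}(s_t,a_t)-V_{T-t}(s_t)\big]\\
&\le\sum_{t<T}\gamma^t\big(\lambda_{T-t}\cdot c_t-\zeta_tp_{T-t}\big).
\end{aligned}
$$
Sum over $T=1,\dots,N$ and group the terms by $k=T-t$. By stability, the terms belonging to $k$ total
$$
\begin{aligned}
\sum_{t=0}^{N-k}\gamma^t(\lambda_k\cdot c_t-\zeta_tp_k)&\le p_k\big(\kappa H-1-\zeta H(\gamma-\gamma^{N-k+1})\big)\\
&\le p_kH\big(\rho-1+\gamma^{N-k+1}\big).
\end{aligned}
$$
Since $\rho\ge1$, the inequalities (2) yield
$$\sum_{T=1}^NL_T(\sigma)\le\rho\Big(\sum_{k=1}^N\ell_k+\gamma H\ell_N\Big).$$
Here $\ell_N\le H$, and replacing truncated lifts by full lifts changes each sum by at most $H^2$. The first assertion follows.

If $V_k\to V$, then passing to the limit in the update shows that $V$ is the value function of $\pi$. Hence $L(\sigma^k)\to L(\pi)$, which gives the second assertion. □

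### 3.3 Conditions for Stability

We say that an instance has a *unit budget* if $n=1$ and $C(s,a)=1$ for all $a\ne0$, as in the mailing example.

**LEMMA 3.1.** *The following hold.*

1. *If $(1-\epsilon)\mu\le\mu_t\le(1+\epsilon)\mu$ under all permissible plans, where $0<\epsilon\le1$, then the instance is $(1+\gamma\epsilon,1-\epsilon)$-stable.*
2. *A fully stationary instance with $\gamma m<1$ is $\big(\frac{1-\gamma}{1-\gamma m},0\big)$-stable.*
3. *An instance with a unit budget is $(H,0)$-stable.*

PROOF. Under a permissible plan, $\mu_t\le d\mu$ implies $E[C(s_t,a_t)]\le dB$. Part 1 follows because $\mu_0=\mu$. For part 2, the inequality $\mu_{t+1}\le\sum_a\mu_t\tau_a$ gives $\mu_t\le m^t\mu$.

For part 3, let $\xi_t(s)=\Pr[s_t=s,\ a_0=\dots=a_{t-1}=0]$. Then $\xi_0=\mu$ and $\xi_{t+1}\le\xi_t\tau_0$, so $\xi_t\le\mu$. The first nonzero action therefore occurs at any given time with probability at most $B$. Hence $\Pr[a_t\ne0]\le(t+1)B$, and $(1-\gamma)\sum_t\gamma^t(t+1)=H$. □

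Table 1 lists the resulting ratios, together with the lower bounds proved next.

**Table 1: Approximation ratios for the optimal lift**

| Assumption | Constrained value iteration | NP-hard below |
|---|---|---|
| $(\kappa,\zeta)$-stable, $\zeta<1$ | $\kappa+\gamma(1-\zeta)$ | the same |
| Population stays within $(1\pm\epsilon)\mu$ | $1+2\gamma\epsilon$ | the same |
| Budgets are never overrun | $1+\gamma$ | the same |
| Fully stationary, $\gamma m<1$ | $\gamma+\frac{1-\gamma}{1-\gamma m}$ | the same |
| Fully stationary, $\gamma m\ge1$ | unbounded | every constant |
| Unit budget | at most $H+\gamma$ | $H$ |

## 4. OPTIMALITY OF THE RATIO

In this section $m\ge2$, and $\gamma$, $\zeta$ and $\epsilon$ are fixed rationals.

### 4.1 General Resource Constraints

**THEOREM 4.1.** *Let $\kappa\ge1$, $0\le\zeta<1$ and $1\le\rho'<\rho$. For some $m$, the following hold for fully stationary, $(\kappa,\zeta)$-stable instances with $m$ actions.*

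1. *There are constants $\alpha>0$ and $\alpha'>\rho'\alpha$ such that it is NP-hard to distinguish instances where some policy in $\Pi$ has lift at least $\alpha'$ from instances where every permissible plan has lift at most $\alpha$.*
2. *There are an instance and a number $\beta>0$ such that constrained value iteration converges, all of its replays and limit policies have lift at most $\beta$, and some policy in $\Pi$ has lift greater than $\rho'\beta$.*

*If $\zeta=0$, any $m\ge2$ with $\kappa\le(1-\gamma)\sum_t(\gamma m)^t$ may be used.*

Since $\alpha$ and $\alpha'$ are constants, part 1 also excludes ratio $\rho'$ with an arbitrarily small additive error, which is the kind of guarantee in Theorem 3.1. When $\gamma m\ge1$, every $\kappa$ is allowed, and so no constant ratio is attainable.

PROOF. We use the hardness of Label Cover, which follows from the PCP theorem [4] and parallel repetition [12]. See Feige [7] for the regular form restated below.

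**THEOREM 4.2 ([4, 7, 12]).** *For every $\eta>0$ there are finite alphabets $\Sigma,\Gamma$ for which the following is NP-hard. We are given a biregular bipartite graph on $U\cup W$, with a map $\phi_{uw}:\Sigma\to\Gamma$ on each edge. Labels $i_u\in\Sigma$ and $j_w\in\Gamma$ satisfy the edge $uw$ if $\phi_{uw}(i_u)=j_w$. We must distinguish the case that some labeling satisfies all edges from the case that none satisfies more than an $\eta$ fraction.*

We first describe a general construction. A *design* consists of finite sets $U,\Lambda,Y$, weights $r:Z\to[0,1]$ on $Z=U\times\Lambda$, and a stochastic matrix $M$ from $Z$ to $Y$ whose columns all sum to $|Z|/|Y|$. An *allocation* is a map $x:Z\to[0,1]$ with $\sum_{l}x(u,l)\le1$ for each $u$. Define
$$\nu_x(y)=\frac1{|U|}\sum_zr(z)x(z)M(z,y),\qquad\Delta(x)=\sum_y\Big(\nu_x(y)-\frac1{|Y|}\Big)^+.$$
The total mass $|\nu_x|$ satisfies $\Delta(x)\le|\nu_x|\le1$.

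Given a design, an integer $D\ge1$ and a rational $\theta\in[0,1]$, we build an instance. The idea is that bringing customers into $Z$ is costly, and pays off only if they can be steered to the states being served. The quantity $\Delta(x)$ measures how well this can be done.

*States.* Level 0 is $Z$, level 1 is $Y\times A$, and level $k$ is $\{k\}\times A$ for $2\le k\le D$. The $A$-coordinate of a state is its *key*. The population is uniform within each level. Level $k$ has mass $\omega(2m)^k$, with $\omega$ chosen so that the levels total $1/4$. There are also a source of mass $1/2$ and a sink of mass $1/4$.

*Transitions.* Put $\theta_0=1$ and $\theta_a=\theta$ for $a\ne0$. With probability $\zeta$, the next state is drawn from $\mu$. Otherwise, under action $a$, the following rules apply.

1. Every state moves to the source with probability $1/2$.
2. A state with key $a$ descends one level with probability $\theta_a/2$. From level $k\ge2$ it lands uniformly on level $k-1$. From $(y,a)$ it lands on $z$ with conditional probability $M(z,y)|Y|/|Z|$.
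3. The source moves to each state $s$ of level $D$ with probability $2\mu(s)$, and to each state $s$ of a lower level with probability $2(1-\theta_a)\mu(s)$.
4. All remaining probability goes to the sink.

*Rewards.* Let $\delta=1/|\Lambda|$. On $Z$ we set $R(z,a)=r(z)\mathbf 1[a\ne0]-\delta$, and elsewhere $R=0$.

*Constraints.* For each $u$, nonzero actions on $\{u\}\times\Lambda$ use one unit of a resource with budget $\omega/|Z|$. Nonzero actions at the source use one unit of a resource with budget zero. Thus a plan is permissible exactly when it is inactive at the source and each $x_t(z)=1-\sigma_t(z,0)$ is an allocation.

Finally, define
$$e_0=1,\qquad e_{j+1}=\zeta+(1-\zeta)\big(1+(m-1)\theta\big)e_j,\qquad d_t=e_{\min(t,D)},$$
$$K=(1-\gamma)\sum_t\gamma^td_t,\qquad\rho_K=K+\gamma(1-\zeta),\qquad\beta=\omega\delta H.$$

**LEMMA 4.1.** *The instance is fully stationary and $(K,\zeta)$-stable. Every permissible plan satisfies*
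$$L(\sigma)\le\beta\big(1+(\rho_K-1)\sup_t\Delta(x_t)\big).$$
*For every allocation $x$, some policy in $\Pi$ has lift at least $\beta\rho_K\Delta(x)$.*

PROOF. Apply rules 1–4 with action $a$ to $\mu$. A state $s$ in a level below $D$ receives $\theta_a\mu(s)$ from the level above and $(1-\theta_a)\mu(s)$ from the source. The source and the states of level $D$ also receive their own masses, and hence so does the sink. This proves full stationarity.

Fix a permissible plan, and let $f_t=\mu_t/\mu$. Clearly $f_t\ge\zeta$. The source always has mass $1/2$ and is inactive. So $f_t=1$ on level $D$, and rule 3 sends nothing to the lower levels. On level $k$, for $1\le k<D$,
$$f_{t+1}=\zeta+(1-\zeta)\sum_a\theta_a\,\sigma_t\big((k+1,a),a\big)f_t(k+1,a).$$
By induction, $f_t\le e_{\min(t,D-k)}$ on level $k\ge1$, with equality if all states above level 1 always play their keys.

On level 0, for $t\ge1$, we have $f_t(z)=\zeta+\sum_yM(z,y)g_t(y)$, where
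$$g_t(y)=(1-\zeta)\sum_a\theta_a\,\sigma_{t-1}\big((y,a),a\big)f_{t-1}(y,a)\ \in\ [0,\,d_t-\zeta].$$
In particular $f_t\le d_t$ on $Z$, which proves stability.

Inaction earns $-\omega\delta$ per period. In units of $\omega\delta$, the plan's gain over inaction in period $t$ is therefore
$$1+\frac1{|U|}\sum_zf_t(z)\big(r(z)x_t(z)-\delta\big).$$
This equals $|\nu_{x_0}|$ at $t=0$. For $t\ge1$, using the column sums of $M$, it equals
$$1-\zeta+\zeta|\nu_{x_t}|+\sum_yg_t(y)\Big(\nu_{x_t}(y)-\frac1{|Y|}\Big).\tag{3}$$
Expression (3) is at most $1+(d_t-\zeta)\Delta(x_t)$. Since $\sum_{t\ge1}\gamma^t(d_t-\zeta)=H(\rho_K-1)$, the upper bound follows.

For the lower bound, use $x$ on $Z$ and play keys above level 1. At $(y,a)$, play the key if $\nu_x(y)>1/|Y|$, and any other action otherwise. The last sum in (3) is then exactly $(d_t-\zeta)\Delta(x)$. The remaining terms of (3) total at least $\Delta(x)$, as does the gain at $t=0$. Summing with discounts gives $\beta\rho_K\Delta(x)$. □

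It remains to show that $\Delta$ is hard to maximize. We use the collision argument of the leftover hash lemma [9].

**LEMMA 4.2.** *For each integer $q\ge2$, it is NP-hard to distinguish $\max_x\Delta(x)\ge1-1/q$ from $\max_x\Delta(x)\le1/q$, for designs in which $|\Lambda|$ depends only on $q$.*

PROOF. Take a Label Cover instance with $\eta=q^{-3}$. Let $r\equiv1$, $\Lambda=\Sigma\times\mathbb Z_q$ and $Y=W\times\mathbb Z_q^\Gamma\times\mathbb Z_q$. Row $(u,i,c)$ of $M$ is the law of
$$\big(w,\ h,\ h(\phi_{uw}(i))+c\big),$$
where $w$ is a uniform neighbor of $u$, and $h:\Gamma\to\mathbb Z_q$ is an independent uniform function. By biregularity and the shift $c$, a uniform row gives a uniform element of $Y$. So this is a design, and it has polynomial size.

Suppose a labeling satisfies all edges. Let $x$ be the indicator of the points $(u,i_u,0)$. Then $\nu_x$ is a probability distribution supported on the points $(w,h,h(j_w))$, which form a $1/q$ fraction of $Y$. Hence $\Delta(x)\ge1-1/q$.

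Suppose instead that no labeling satisfies more than an $\eta$ fraction. As $\Delta$ is monotone, we may assume that each $x(u,\cdot)$ sums to one. Draw a uniform edge $uw$ and $(i,c)\sim x(u,\cdot)$. Let $P_w$ be the law of $\phi_{uw}(i)$ given $w$.

Label each $u$ randomly according to $x$, and each $w$ independently according to $P_w$. The expected fraction of satisfied edges is $E_w\|P_w\|_2^2$, which is therefore at most $\eta$.

Let $P_{w,h}$ be the law of $h(\phi_{uw}(i))+c$ given $w$ and $h$. Two draws with different values of $\phi_{uw}(i)$ collide with probability $1/q$ over $h$. Hence $E_h\|P_{w,h}\|_2^2\le1/q+\|P_w\|_2^2$.

Now $\Delta(x)$ is the average total variation distance of $P_{w,h}$ from uniform. By the Cauchy–Schwarz and Jensen inequalities,
$$\Delta(x)\le\tfrac12E_{w,h}\sqrt{q\|P_{w,h}\|_2^2-1}\le\tfrac12\sqrt{q\eta}\le1/q.\qquad\square$$

We now choose the parameters. The number $K$ is continuous in $\theta$, and equals 1 at $\theta=0$. At $\theta=1$ it tends to infinity with $m$. If $\theta=1$ and $\zeta=0$, it tends to $(1-\gamma)\sum_t(\gamma m)^t$ as $D\to\infty$. We can therefore take $m$ as in the statement, and choose $D$ and a rational $\theta$ with $K\le\kappa$ and $\rho_K>\rho'$.

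Part 1 follows from the two lemmas, with $\alpha=\beta(1+\rho_K/q)$, $\alpha'=\beta\rho_K(1-1/q)$ and $q$ large. Note that $\beta$ does not depend on the graph.

For part 2, take $|U|=1$, $Y=\{1,\dots,q\}$ and $Z=Y\cup\{*\}$. Row $y$ of $M$ is the point mass at $y$, and $r(y)=1-1/q$. Row $*$ is uniform, and $r(*)=1$.

Transitions out of $Z$ do not depend on the action, so $Q_k(z,a)-Q_k(z,0)=r(z)$ for $a\ne0$. Every $\pi_k$ thus spends the whole budget on $*$, an allocation with $\Delta=0$. With the choices on $Z$ and at the source fixed, the procedure is ordinary value iteration, and it converges. By Lemma 4.1, its replays and limit policies have lift at most $\beta$. Spending the budget on some $y$ gives $\Delta=1-2/q$, and hence a policy with lift greater than $\rho'\beta$ for large $q$. □

Two choices of parameters give the second and third rows of Table 1. In both we take $m=2$ and $D=1$.

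- With $\theta=1$ and $\zeta=1-\epsilon$, we have $\rho_K=1+2\gamma\epsilon$ and $1-\epsilon\le f_t\le1+\epsilon$ everywhere. At the sink this holds because rules 1–4 send it mass at most $1/2$.
- With $\theta=\zeta=0$, we have $\rho_K=1+\gamma$ and $d_t=1$, so no budget is overrun in any period.

### 4.2 A Single Budget

The reduction above uses many resources, and some free actions. For a unit budget, a different reduction matches Theorem 3.1 up to the additive term $\gamma$.

**THEOREM 4.3.** *For every $\rho'<H$, part 1 of Theorem 4.1 holds for fully stationary instances with a unit budget and a constant number of actions.*

PROOF. Take a Label Cover instance with $\eta=q^{-3}$, where $q\ge3$, and let $B=1/(q+|\Gamma|)$. The states are:

- a reservoir $o$, of mass $1-1/q$;
- *entries* $(u,c)\in U\times\mathbb Z_q$, of mass $B/(q|U|)$ each;
- *targets* $(w,j)\in W\times\Gamma$, of mass $B/(q|W|)$ each.

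The nonzero actions are *serve* and the pairs $(i,c)\in\Sigma\times\mathbb Z_q$. Each pays 1, and inaction pays 0.

Under inaction and *serve*, targets stay put and entries move to $o$. The reservoir moves to each entry $s$ with probability $\mu(s)/\mu(o)$, and otherwise stays.

Action $(i,c)$ differs in two ways. First, entry $(u,c)$ moves to $(w,\phi_{uw}(i))$ for a uniform neighbor $w$. Applied to $\mu$, this sends each target at most its own mass. Second, each target moves to $o$ with the probability that cancels this inflow. The instance is thus fully stationary.

Suppose a labeling satisfies all edges. Play $(i_u,c)$ at $(u,c)$ with probability $1-1/q$, serve the targets $(w,j_w)$, and otherwise be inactive. This policy costs exactly $B$. The reservoir retains at least a fraction $b=1-1/(q-1)$ of its mass in each step, so the entries hold mass at least $Bb^t$ at time $t$. A customer treated at an entry earns 1 in every period from then on. The reward at time $t$ is thus at least $(t+1)Bb^{t+1}$, and the lift is at least $BH^2(1-o(1))$ as $q\to\infty$.

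Suppose instead that no labeling satisfies more than an $\eta$ fraction, and fix a permissible plan. On $o$ and on the entries, $\mu_t\le\frac q{q-1}\mu$. A target holds at most its initial mass plus its past arrivals. Put
$$x_t(w,j)=1-\sigma_t\big((w,j),0\big),\qquad y_t(u,i)=\frac1q\sum_c\sigma_t\big((u,c),(i,c)\big),$$
so that $\sum_iy_t(u,i)\le1$. With $uw$ a uniform edge, the reward at time $t$ is at most
$$\frac{qB}{q-1}\Big(1+\sum_{t'<t}E_{uw}\sum_iy_{t'}(u,i)\,x_t\big(w,\phi_{uw}(i)\big)\Big).$$

The budget gives $E_w\sum_jx_t(w,j)\le q$. By Markov's inequality, the vertices with $\sum_jx_t(w,j)>q^2$ contribute at most $1/q$ to each expectation. On the other vertices, $x_t/q^2$ is a partial random labeling, as is $y_{t'}$ on $U$. These vertices therefore contribute at most $q^2\eta=1/q$.

The lift is thus at most $\frac{qB}{q-1}\sum_t\gamma^t(1+2t/q)=BH(1+o(1))$. Neither bound depends on the graph, so a large fixed $q$ completes the proof. □

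## 5. A STATIONARY ALGORITHM

Replays change with time, whereas an organization may want a single rule. When $\kappa$ and $\zeta$ are known, the same ratio can be obtained by scaling down the solution of a linear relaxation.

**THEOREM 5.1.** *Given rational $\kappa$ and $\zeta$, one can compute in polynomial time a policy $\pi\in\Pi$ with $L(\pi)\ge L(\sigma)/\rho$ for every $(\kappa,\zeta)$-stable plan $\sigma$.*

PROOF. We use the following standard facts [3]. The occupation measures $X(s,a)=(1-\gamma)\sum_t\gamma^t\Pr[s_t=s,a_t=a]$ of plans are exactly the nonnegative solutions of
$$\sum_aX(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}X(s,a)\tau_a(s,s').$$
Each is realized by the policy proportional to $X(s,\cdot)$, and the lift is affine in $X$.

Let $X$ maximize the lift subject to these equations and to
$$\sum_{s,a}X(s,a)C(s,a)\le\kappa B,\qquad\sum_aX(s,a)\ge(1-\gamma+\gamma\zeta)\mu(s).$$
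Every stable plan is feasible. Inaction has measure $X^0(s,a)=\mu(s)\mathbf 1[a=0]$. Let $\pi$ realize
$$X'=\frac1\rho X+\Big(1-\frac1\rho\Big)X^0.$$
Its lift is that of $X$ divided by $\rho$. Moreover $\sum_aX'(s,a)\ge\kappa\mu(s)/\rho$, so $\mu(s)\pi(s,a)\le X(s,a)/\kappa$ for all $a\ne0$. Hence $\pi\in\Pi$. □

## 6. CONCLUDING REMARKS

Constrained value iteration attains the best ratio available in polynomial time, whether or not it converges. That ratio tends to 1 as the population becomes insensitive to the policy. For a unit budget we have located the threshold only between $H$ and $H+\gamma$, and its exact value remains open. Our analysis also assumes exact backups. Extending it to constrained Q-learning and to function approximation is a natural next step.
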